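\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dir}{\operatorname{Dir}}

\title[Bayes Factors for Hidden Chains of Any Length]{Bayes Factors for Hidden Chains of Any Length: Two Sharp Thresholds and a Nonnegative Rank Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inserting $k$ hidden variables between two observed ones leaves the saturated model unchanged, but alters its Bayes factor against independence. Zwiernik and Smith found the large sample effect for binary variables and fixed $k$. We give approximations that are uniform in $k$, for any number of states, under symmetric conjugate priors. For $n$ observations on independent variables, the Bayes factor passes from $0$ to $1$ along a normal distribution function when $k$ is of order $\log n$. For bounded prior densities we also find its logarithm up to a bounded error. For dependent variables there is a second sharp threshold, of order $n/\log n$. At this scale the chain behaves like a criterion that selects among latent class models with a penalty proportional to $k\log k$. The reason is a large deviation principle for products of random stochastic matrices, whose rate function is given by the nonnegative rank.
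\end{abstract}

\maketitle

\section{Introduction}

Bayes factors for graphical models are usually computed from priors that are generated automatically from the graph \cite{DL,HGC}. When some vertices are hidden, different graphs can describe the same family of observed distributions, and this one family then receives several different scores. In this paper we determine how large the differences can be in the basic instance of the problem.

That instance is due to Zwiernik and Smith \cite{ZS}, who used it to argue that routine Bayesian selection is not independent of irrelevant alternatives. Two species $X$ and $Z$ are either unrelated, or joined by a line of descent
\begin{equation}\label{eq:chain}
X\rightarrow Y_1\rightarrow\cdots\rightarrow Y_k\rightarrow Z
\end{equation}
through $k$ unobserved intermediates. Write $\BF_k$ for the Bayes factor in favour of the second hypothesis. Suppose that the variables are binary, the prior is diffuse, and the species are in fact unrelated. The main asymptotic result of \cite[Section 4]{ZS} is that the expected value of $\log\BF_k$ for a sample of size $n$ is then
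\begin{equation}\label{eq:ZS}
-\tfrac12\log n+k\log\log n+O(1).
\end{equation}
Here $k$ is fixed, and the remainder depends on it. Since the arbitrariness of $k$ is the cause of the difficulty, one would like an answer that holds for all $k$ at once. Formula \eqref{eq:ZS} does not say how many intermediates a sample can tolerate, and it cannot be averaged over a prior for $k$ with unbounded support.

Many related expansions have been obtained from singular learning theory \cite{Wat}. They cover naive Bayes models \cite{RG}, binary trivalent trees \cite{Zw}, Gaussian latent trees \cite{DLWZ}, products of two stochastic matrices \cite{Hay} and deep linear networks \cite{Aoy,LR}. In all of these the graph is held fixed as $n$ grows. The closest work we know in which the depth also grows is that of Hanin and Zlokapa \cite{HZ}, on the evidence of linear networks with Gaussian weights. Their matrices are unconstrained, while the positivity of transition probabilities is responsible for one of our two thresholds.

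We allow any number $d$ of states, for example $d=4$ for nucleotides, and we let $k$ depend on $n$ in an arbitrary way. In the binary case with uniform transition priors our conclusions are as follows. Evidence for a true independence disappears at $k\approx\frac13\log n$, within a window of width $\sqrt{\log n}$. Evidence for a true dependence with mutual information $I$ disappears at $k\approx In/(2\log n)$. Beyond the relevant threshold the Bayes factor tends to one. With more than two states a further regime is possible, in which dependence is detected but the posterior concentrates on tables of the wrong rank.

Section \ref{sec:model} describes the models. In Section \ref{sec:finite} we keep the data fixed and correct a limit stated in \cite{ZS}. Sections \ref{sec:null} and \ref{sec:alt} contain the main results, for independent and for dependent variables respectively. We finish by examining the remedy of averaging over $k$. All proofs are in the appendix.

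\section{The chain and its priors}\label{sec:model}

Let every variable in \eqref{eq:chain} take $d\geq2$ values, and let $K=k+1$ be the number of arrows. We call a matrix \emph{stochastic} if its rows are probability vectors. The parametric model $M_1^{(k)}$ is specified by the distribution $\theta_x$ of $X$ and by $d\times d$ stochastic matrices $A_1,\ldots,A_K$, one for each arrow. The conditional distribution of $Z$ given $X$ is
\[
P=A_1A_2\cdots A_K .
\]
Every stochastic matrix has this form, so $M_1^{(k)}$ is the saturated model for each $k\geq0$. Its competitor $M_0$ is the independence model, with parameters $\theta_x$ and $\theta_z$.

We use the hyper-Dirichlet priors with uniform prior cell probabilities and effective sample size $ad^2$, where $a>0$. Write $\Dir(c)$ for the Dirichlet distribution with all parameters equal to $c$. Then $\theta_x$ and $\theta_z$ are $\Dir(ad)$, each row of each $A_t$ is $\Dir(a)$, and all these vectors are independent. The principal example of \cite{ZS} is $d=2$, $a=1$. The symbols $\Pr$ and $\E$ always refer to the prior.

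For a table of counts $\mathbf u=[u_{xz}]$ with total $n$, and a stochastic matrix $Q$, put
\[
\cL(Q)=\prod_{x,z}Q(x,z)^{u_{xz}} .
\]
We identify a probability vector with the matrix having that vector in every row. The integral over $\theta_x$ is common to both marginal likelihoods, and so
\begin{equation}\label{eq:BF}
\BF_k=\frac{\E\,\cL(P)}{\E\,\cL(\nu)},\qquad \nu\sim\Dir(ad).
\end{equation}

We measure the dependence carried by $Q$ with Dobrushin's coefficient
\[
\zeta(Q)=\tfrac12\max_{x,x'}\sum_z|Q(x,z)-Q(x',z)|\in[0,1].
\]
This is the operator norm of $Q$ acting on row vectors with zero sum, equipped with the $\ell^1$ norm. In particular it is submultiplicative, and it is multiplicative when $d=2$. Finally we set
\[
G_K(\varepsilon)=\Pr\{\zeta(A_1\cdots A_K)\leq\varepsilon\},\qquad \ell=\tfrac12\log n .
\]

\section{Conjugate selection for a fixed table}\label{sec:finite}

Proposition 3.2 of \cite{ZS} states that $\BF_k\to0$ as $k\to\infty$ when $d=2$ and $a=1$. This cannot hold for all tables. There are finitely many tables with total $n$, and $\BF_k$ has mean one under the predictive distribution of $M_0$. The proof given there replaces a product of sums by a sum of products after applying Jensen's inequality.

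The correct limit comes from the theorem of Van Assche \cite{VA} and of Chamayou and Letac \cite{CL}, by which a long product of our matrices is close to a matrix with identical $\Dir(ad)$ rows. We record a quantitative form.

\begin{proposition}\label{prop:finite}
For every table and every $k$,
\[
|\BF_k-1|\leq \frac{n\,\{\E\zeta(A_1)\}^{K}}{\E\,\cL(\nu)} .
\]
Here $\E\zeta(A_1)<1$, so $\BF_k\to1$ as $k\to\infty$.
\end{proposition}

See Section \ref{app:finite} for the proof. A very long chain therefore makes the two hypotheses indistinguishable. The next two sections find the length at which this happens.

\section{Asymptotic analysis under independence}\label{sec:null}

In this section the data are a random sample from a strictly positive distribution $q(x,z)=q_X(x)q_Z(z)$. Let
\[
T=\sqrt n\sum_{x,z}|u_{xz}/n-q(x,z)| .
\]
The sampling expectation of $T^2$ is at most $d^2$. Our first result reduces the Bayes factor to the prior probability that the dependence is too weak to be seen in the sample.

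\begin{theorem}\label{th:uniform}
Let $a\geq1$. There is a constant $C$, depending only on $d$, $a$ and $q$, such that for all $n\geq1$, all $k\geq0$ and all tables,
\[
\bigl|\log\BF_k-\log G_K(n^{-1/2})\bigr|\leq C(1+T^2).
\]
\end{theorem}

In the setting of \cite{ZS} this gives a closed formula.

\begin{corollary}\label{cor:binary}
Let $d=2$ and $a=1$. If $\ell\leq3K/2$, put $s=0$. Otherwise let $s\in(0,1)$ solve
\[
\frac1{1-s}+\frac1{2-s}=\frac{\ell}{K}.
\]
Then, uniformly in $n$, $k$ and the table,
\begin{equation}\label{eq:binary}
\log\BF_k=-s\ell+K\log\frac{2}{(1-s)(2-s)}-\log\Bigl(1+\frac{s\sqrt K}{1-s}\Bigr)+O(1+T^2).
\end{equation}
In particular, uniformly in the range $K^2\leq\ell$,
\begin{equation}\label{eq:smallk}
\log\BF_k=-\tfrac12\log n+k\log\log n-\log k!+O(1+T^2).
\end{equation}
\end{corollary}

These statements are proved in Sections \ref{app:uniform} and \ref{app:binary}. For fixed $k$, taking expectations in \eqref{eq:smallk} recovers \eqref{eq:ZS}. When $k$ is proportional to $\log n$, formula \eqref{eq:binary} shows that the coefficient of $\log n$ itself changes. Note also that $G_K\leq1$. So although \eqref{eq:ZS} increases without bound in $k$, the quantity $\sup_k\BF_k$ is bounded in probability.

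The next theorem describes the loss of consistency exactly, for every effective sample size. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:window}
For all $d\geq2$ and $a>0$ there are constants $\gamma,\sigma>0$, not depending on $q$, such that
\[
\sup_{k\geq0}\left|\BF_k-\Phi\Bigl(\frac{\gamma K-\frac12\log n}{\sigma\sqrt K}\Bigr)\right|\longrightarrow0
\]
in probability as $n\to\infty$. They are determined by the convergence in law of $(\log\zeta(P)+\gamma K)/\sqrt K$ to $N(0,\sigma^2)$. For $d=2$ and $a=1$ we have $\gamma=3/2$ and $\sigma^2=5/4$.
\end{theorem}

The proof is in Section \ref{app:window}. It follows that, along a sequence $k=k_n$, the Bayes factor tends to zero in probability if and only if
\[
\frac{\log n-2\gamma k_n}{\sqrt{\log n}}\longrightarrow+\infty .
\]
The threshold is low. In the binary example with a million observations, the limiting curve is centred at about $4.6$ arrows.

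\section{Asymptotic analysis under dependence}\label{sec:alt}

When $X$ and $Z$ are dependent, the likelihood rewards those rare parameter values for which information survives the whole chain. We need to know how rare they are, and the answer depends on how much information survives.

For $1\leq j\leq d$, let $\cN_j$ be the compact set of products $UV$ of a $d\times j$ and a $j\times d$ stochastic matrix. These are the conditional tables of the latent class model with $j$ classes. The sets increase with $j$, from the independence model $\cN_1$ to the saturated model $\cN_d$. The least $j$ with $Q\in\cN_j$ is the \emph{nonnegative rank} of $Q$, which we denote by $\mathrm{rk}_+Q$. Define
\[
c_1=0,\qquad c_j=a(d-1)j\quad(2\leq j\leq d).
\]

\begin{theorem}\label{th:ldp}
Let $d\geq2$ and $a>0$. As $K\to\infty$, the products $A_1\cdots A_K$ satisfy the large deviation principle with speed $K\log K$ and rate function $Q\mapsto c_{\mathrm{rk}_+Q}$. That is, for nonempty sets $O$ and $F$ which are respectively open and closed in the space of stochastic matrices,
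\[
\liminf_{K\to\infty}\frac{\log\Pr(P\in O)}{K\log K}\geq-\min_{Q\in O}c_{\mathrm{rk}_+Q},\qquad
\limsup_{K\to\infty}\frac{\log\Pr(P\in F)}{K\log K}\leq-\min_{Q\in F}c_{\mathrm{rk}_+Q}.
\]
\end{theorem}

The lower bound has a simple explanation. To carry $j$ distinct messages, reserve one state for each, and let each of these states leak with probability of order $1/K$ per step. This makes $j(d-1)$ entries of every matrix small, and each small entry costs a factor $K^{-a}$ of prior probability. The substance of the theorem, proved in Section \ref{app:ldp}, is that no other scheme is cheaper. Other schemes may spread a message over several states, with masses of different orders that vary along the chain.

Large deviations at the slower speed $K$ are known for the singular values of random matrix products \cite{Sert} and for consensus under symmetric stochastic matrices \cite{BXMS}. Jacot \cite{Jac} showed that great depth induces a notion of rank in the different setting of norm-regularised neural networks. We are not aware of an earlier result of the form of Theorem \ref{th:ldp}.

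To return to Bayes factors, let $\widehat L_j=\max_{Q\in\cN_j}\log\cL(Q)$. Thus $\widehat L_j-\widehat L_1$ is the log likelihood ratio of the model with $j$ latent classes against independence.

\begin{theorem}\label{th:rank}
Let $d\geq2$ and $a>0$. As $n\to\infty$, uniformly over all $k\geq0$ and all tables with total $n$,
\[
\log\BF_k=\max_{1\leq j\leq d}\bigl\{\widehat L_j-\widehat L_1-c_jK\log K\bigr\}+o(n).
\]
\end{theorem}

So the chain carries out a penalised selection among latent class models, although none of them was proposed as a candidate. For a strictly positive distribution $q$ under which $X$ and $Z$ are dependent, put
\[
I_j=\max_{Q\in\cN_j}\sum_{x,z}q(x,z)\log\frac{Q(x,z)}{q_Z(z)},\qquad
\tau=\max_{2\leq j\leq d}\frac{I_j}{a(d-1)j}.
\]
Then $I_1=0$, and $I_d$ is the mutual information of $q$. Hence $\tau>0$.

\begin{corollary}\label{cor:threshold}
Let the data be sampled from such a $q$, let $t>0$, and let $k=k_n$. The following hold almost surely.
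\begin{enumerate}
\item[(a)] If $K\log K\leq tn$ and $t<\tau$, then $\liminf n^{-1}\log\BF_k>0$.
\item[(b)] If $K\log K\geq tn$ and $t>\tau$, then $\BF_k\to1$.
\item[(c)] Suppose that $K\log K/n\to t$, and that $j$ is the unique maximiser of $I_j-c_jt$. Then the posterior probability under $M_1^{(k)}$ that $P$ lies in any given neighbourhood of $\cN_j$ tends to one.
\end{enumerate}
\end{corollary}

Both results are proved in Section \ref{app:rank}. Intermediate ranks do occur in (c). Take $d=3$ and start from a positive table whose conditional matrix has nonnegative rank two, so that $I_2=I_3>0$. The $I_j$ are continuous at positive tables. After a small perturbation to an invertible table, the interval
\[
\frac{I_3-I_2}{2a}<t<\frac{I_2}{4a}
\]
is therefore nonempty, and in it the maximiser is $j=2$. The Bayes factor then gives overwhelming evidence for dependence, while the posterior concentrates on a closed set that does not contain the truth.

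\section{Discussion and conclusions}

One remedy considered in \cite{ZS} is to put a prior $(w_k)$ on the number of intermediates and to use $\BF_w=\sum_kw_k\BF_k$. Uniformity in $k$ allows us to assess it. Every fixed proper prior gives consistency at strictly positive distributions. Under independence this follows from Theorem \ref{th:window} and dominated convergence, and under dependence it follows from Corollary \ref{cor:threshold}(a). However, the choice of weights now affects the leading term of the score.

\begin{proposition}\label{prop:average}
Let $d=2$, $a=1$ and $w_k=(1-r)r^k$, where $0<r<1$ is fixed. In the setting of Section \ref{sec:null},
\[
\log\BF_w=-\frac{3-\sqrt{1+8r}}{4}\,\log n+O(1+T^2).
\]
\end{proposition}

The proof is in Section \ref{app:binary}. As $r$ varies, the penalty coefficient takes every value in $(0,1/2)$, although each model in the average has coefficient $1/2$. In this sense averaging can increase the ambiguity that it is meant to remove.

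Two matters remain open. We have no closed form for $\gamma$ and $\sigma$ when $d>2$, and the error $o(n)$ in Theorem \ref{th:rank} is too coarse to give the shape of the second transition. The practical conclusion does not depend on either. Hidden variables that add nothing to the sampling model can remove all evidence for independence once their number is of order $\log n$, and in larger numbers they impose a low rank structure on the inference.

\appendix

\section{Appendix}

We write $|Q|$ for the largest absolute entry of a matrix and $\min Q$ for its smallest entry. Distances between matrices refer to $|\cdot|$. Let $J$ be the stochastic matrix, of any number of rows, with all entries $1/d$. The letters $c$ and $C$ denote positive constants which may change from line to line, and which never depend on $n$, $k$ or the table.

\subsection{Proof of Proposition \ref{prop:finite}}\label{app:finite}

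We begin with a reversal property that is used throughout. It is an instance of the strong hyper Markov property of the Dirichlet law \cite{DL}; see also \cite{CL}.

\begin{lemma}\label{lem:reverse}
Let $\xi\sim\Dir(ad)$ be independent of $A_1,\ldots,A_K$. Put $\nu=\xi P$ and $\widetilde P(z,x)=\xi(x)P(x,z)/\nu(z)$. Then $\nu\sim\Dir(ad)$, the matrix $\widetilde P$ has the law of $P$, and $\nu$ is independent of $\widetilde P$. Moreover
\begin{equation}\label{eq:compare}
|P-\nu|\leq\zeta(P),\qquad
\zeta(\widetilde P)\leq\frac{d\,\zeta(P)}{\min\nu},\qquad
\zeta(P)\leq\frac{d\,\zeta(\widetilde P)}{\min\widetilde P}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_0=\xi$, $\xi_t=\xi_{t-1}A_t$ and $\widetilde A_t(y',y)=\xi_{t-1}(y)A_t(y,y')/\xi_t(y')$. A random $d\times d$ table is $\Dir(a)$ on its $d^2$ cells exactly when its row sums are $\Dir(ad)$, its normalised rows are $\Dir(a)$, and these vectors are independent. The same is true for columns. Hence $(\xi_1,\widetilde A_1)$ has the law of $(\xi_0,A_1)$. By induction on $t$, the variables
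\[
\widetilde A_1,\ldots,\widetilde A_t,\ \xi_t,\ A_{t+1},\ldots,A_K
\]
are independent, with $\xi_t\sim\Dir(ad)$ and each matrix distributed as $A_1$. Since $\nu=\xi_K$ and $\widetilde P=\widetilde A_K\cdots\widetilde A_1$, the distributional claims follow.

For a stochastic matrix $Q$ and a probability vector $v$ we have $\zeta(Q)\leq d|Q-v|$. If $v$ is a convex combination of the rows of $Q$, then also $|Q-v|\leq\zeta(Q)$. Now $\nu=\xi P$ and $\xi=\nu\widetilde P$, so in particular $\min\xi\geq\min\widetilde P$. The identity
\[
\xi(x)\{P(x,z)-\nu(z)\}=\nu(z)\{\widetilde P(z,x)-\xi(x)\}
\]
then gives \eqref{eq:compare}.
\end{proof}

From now on $\nu$ in \eqref{eq:BF} is coupled to $P$ in this way. Since $\cL$ is a product of $n$ numbers in $[0,1]$,
\[
|\cL(P)-\cL(\nu)|\leq n\zeta(P)\leq n\prod_t\zeta(A_t).
\]
Taking expectations proves the bound in Proposition \ref{prop:finite}. Finally, $\zeta(A_1)\leq1-\min A_1<1$ almost surely. \qed

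\subsection{Proof of Theorem \ref{th:uniform}}\label{app:uniform}

Put $\Delta(Q)=|Q-q_Z|$ and $\varepsilon_0=\frac12\min q_Z$. The estimates \eqref{eq:up}--\eqref{eq:dom} below hold for every $a>0$.

Let $h_{xz}=Q(x,z)/q_Z(z)-1$. These numbers are bounded, and $\sum_{x,z}q(x,z)h_{xz}=0$. On their range we have $\log(1+h)\leq h-ch^2$. Therefore
\begin{equation}\label{eq:up}
\log\frac{\cL(Q)}{\cL(q_Z)}\leq C\sqrt n\,T\Delta(Q)-cn\Delta(Q)^2\leq C'T^2-c'n\Delta(Q)^2 .
\end{equation}
In the other direction, $\log(1+h)\geq h-h^2$ for $|h|\leq1/2$. This gives
\begin{equation}\label{eq:low}
\log\frac{\cL(Q)}{\cL(q_Z)}\geq-C(1+T)\qquad\text{if }\Delta(Q)\leq\varepsilon_0n^{-1/2}.
\end{equation}
The density of $\nu$ is continuous and positive near $q_Z$. So $\Pr\{\Delta(\nu)\leq\varepsilon\}$ is between two constant multiples of $\varepsilon^{d-1}$ for $0<\varepsilon\leq1$. It follows that, for each fixed $c>0$,
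\begin{equation}\label{eq:den}
\E e^{-cn\Delta(\nu)^2}\leq Cn^{-(d-1)/2},\qquad
\frac{\E\,\cL(\nu)}{\cL(q_Z)}=n^{-(d-1)/2}e^{O(1+T^2)}.
\end{equation}
We also have
\begin{equation}\label{eq:dom}
\Delta(\nu)\leq\Delta(P),\qquad\zeta(\widetilde P)\leq C\Delta(P).
\end{equation}
The first inequality holds by convexity. The second is trivial if $\Delta(P)>\varepsilon_0$. Otherwise $\min\nu\geq\varepsilon_0$, and it follows from \eqref{eq:compare} and $\zeta(P)\leq d\Delta(P)$.

Now let $a\geq1$ and $0<t\leq1/2$. Replace $A_K$ by $tA_K+(1-t)J$. This changes $P$ into $tP+(1-t)J$, whose entries are at least $1/(2d)$ and whose Dobrushin coefficient is $t\zeta(P)$. The substitution has Jacobian $t^{d(d-1)}$. The density of $A_K$ is bounded above everywhere, and is bounded below on matrices with entries at least $1/(2d)$. Thus, for all $K$ and all $\varepsilon>0$,
\begin{equation}\label{eq:doubling}
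G_K(t\varepsilon)\geq\Pr\{\zeta(P)\leq t\varepsilon,\ \min P\geq1/(2d)\}\geq c\,t^{d(d-1)}G_K(\varepsilon).
\end{equation}

By \eqref{eq:dom} and the independence in Lemma \ref{lem:reverse},
\[
\Pr\{\Delta(P)\leq\varepsilon\}\leq C\varepsilon^{d-1}G_K(C\varepsilon)\qquad(\varepsilon>0).
\]
Apply this with $\varepsilon=in^{-1/2}$ for $i=1,2,\ldots$, and use \eqref{eq:doubling}. We obtain
\[
\E e^{-cn\Delta(P)^2}\leq Cn^{-(d-1)/2}G_K(n^{-1/2})\sum_{i\geq1}i^{d^2-1}e^{-c(i-1)^2},
\]
where the series converges.

For a lower bound, suppose that $\Delta(\nu)\leq\varepsilon/2$, that $\zeta(\widetilde P)\leq\varepsilon/(4d^2)$ and that $\min\widetilde P\geq1/(2d)$. Then \eqref{eq:compare} gives $\Delta(P)\leq\varepsilon$. Take $\varepsilon=\varepsilon_0n^{-1/2}$. Lemma \ref{lem:reverse} and \eqref{eq:doubling}, with $t=\varepsilon_0/(4d^2)$, yield
\[
\Pr\{\Delta(P)\leq\varepsilon_0n^{-1/2}\}\geq cn^{-(d-1)/2}G_K(n^{-1/2}).
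\]
Together with \eqref{eq:up} and \eqref{eq:low}, the last two displays show that
\[
\frac{\E\,\cL(P)}{\cL(q_Z)}=n^{-(d-1)/2}G_K(n^{-1/2})\,e^{O(1+T^2)}.
\]
Dividing by the second formula in \eqref{eq:den} completes the proof. \qed

\subsection{Proofs of Corollary \ref{cor:binary} and Proposition \ref{prop:average}}\label{app:binary}

Here $\zeta(A_t)$ is the distance between two independent uniform points of $[0,1]$. Hence
\begin{equation}\label{eq:mellin}
\E\,\zeta(A_t)^{z}=\frac{2}{(1+z)(2+z)}\qquad(z>-1).
\end{equation}
So $S=-\log\zeta(P)$ has the law of a sum of $2K$ independent exponential variables, $K$ of rate $1$ and $K$ of rate $2$. We need $G_K(n^{-1/2})=\Pr(S\geq\ell)$.

A log-concave density $f$ with mean $0$ and variance $1$ satisfies $f\leq1$, $f(0)\geq1/8$ and $\int_0^\infty f\geq1/e$; see \cite[Section 5]{LV}. By Chebyshev's inequality it gives mass at least $1/e-1/10-1/16>1/5$ to $[1/10,4]$. It therefore exceeds $1/20$ somewhere in that interval. Log-concavity now gives $f\geq1/20$ on $[0,1/10]$.

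Sums of independent exponential variables have log-concave densities. If $\ell\leq3K/2=\E S$, then $1/e\leq\Pr(S\geq\ell)\leq1$, as required for $s=0$. Otherwise, tilt the law of $S$ by $e^{sS}$. The rates become $1-s$ and $2-s$, and the mean becomes $\ell$. The new standard deviation $v$ lies between $\sqrt K/(1-s)$ and $\sqrt{2K}/(1-s)$. If $f$ is the standardised tilted density, then
\[
\Pr(S\geq\ell)=e^{-s\ell}\Bigl(\frac2{(1-s)(2-s)}\Bigr)^K\int_0^\infty e^{-svy}f(y)\,dy .
\]
By the bounds on $f$, the integral is between two absolute constant multiples of $1/(1+sv)$. With Theorem \ref{th:uniform} this proves \eqref{eq:binary}.

For \eqref{eq:smallk} we may assume that $\ell$ is large, since only finitely many pairs $(n,k)$ are then excluded. We have $1-s=(K/\ell)\{1+O(K/\ell)\}$. The three main terms of \eqref{eq:binary} add up to
\[
-\ell+K+K\log(2\ell/K)-\log(\ell/\sqrt K)+O(1+K^2/\ell).
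\]
By Stirling's formula this is $-\ell+k\log(2\ell)-\log k!+O(1)$.

For Proposition \ref{prop:average}, let $k$ be random with law $(w_k)$. Theorem \ref{th:uniform} is uniform in $k$, so $\BF_w=\Pr(S\geq\ell)e^{O(1+T^2)}$, where $S$ is now a geometric sum. Summing a geometric series in \eqref{eq:mellin} gives, for $z\geq0$,
\[
\E e^{-zS}=\frac{2(1-r)}{(1+z)(2+z)-2r}=\frac{s_-s_+}{(s_-+z)(s_++z)},\qquad s_\pm=\frac{3\pm\sqrt{1+8r}}2 .
\]
Thus $S$ is a sum of two independent exponential variables with rates $0<s_-<s_+$. Hence $\log\Pr(S\geq\ell)=-s_-\ell+O(1)$. \qed

\subsection{Proof of Theorem \ref{th:window}}\label{app:window}

We use the central limit theorem for random matrix products, due to Le Page, in the form of \cite[Theorem 1.1]{BQ}. Let $g_1,g_2,\ldots$ be independent and identically distributed in $\mathrm{GL}(V)$, where $V$ is a finite dimensional real vector space. Suppose that $\log\max(\|g_1\|,\|g_1^{-1}\|)$ has a finite second moment. Suppose also that the semigroup generated by the support acts strongly irreducibly on $V$ and has unbounded image in $\mathrm{PGL}(V)$. Then $(\log\|g_K\cdots g_1\|-K\lambda_1)/\sqrt K$ converges in law to a centred normal distribution with positive variance, where $\lambda_1$ is the top Lyapunov exponent.

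Let $V$ be the space of row vectors with zero sum, and let $g_t$ be the action of $A_t$ on $V$. Then $\|g_t\|\leq1$ and $\det g_t=\det A_t$, so $\|g_t^{-1}\|\leq C/|\det A_t|$. The Dirichlet density lies in $L^p$ for some $p>1$. The logarithm of the modulus of a nonzero polynomial lies locally in every $L^{p'}$ with $p'<\infty$. The moment condition follows from H\"older's inequality.

Every sufficiently small endomorphism of $V$ is induced by a positive stochastic matrix near $J$: extend it so as to fix the uniform vector. The support of $g_1$ therefore maps onto $\mathrm{PGL}(V)$, which gives the other two conditions when $d\geq3$. When $d=2$ we use the ordinary central limit theorem instead. In both cases $\gamma=-\lambda_1\geq-\E\log\zeta(A_1)>0$, and
\begin{equation}\label{eq:clt}
\sup_{\varepsilon>0}\left|G_K(\varepsilon)-\Phi\Bigl(\frac{\gamma K+\log\varepsilon}{\sigma\sqrt K}\Bigr)\right|\to0\qquad(K\to\infty).
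\end{equation}
The values of $\gamma$ and $\sigma$ for $d=2$, $a=1$ follow from \eqref{eq:mellin}.

Write $\phi=\Phi((\gamma K-\ell)/(\sigma\sqrt K))$ and $\varepsilon_\pm=n^{-1/2}(\log n)^{\pm2}$. We claim that
\begin{equation}\label{eq:flat}
G_K(\varepsilon_\pm)=\phi+o(1)\quad\text{as }n\to\infty,\text{ uniformly in }K.
\end{equation}
For $K\geq\sqrt\ell$ this follows from \eqref{eq:clt}, because $\log\log n=o(\sqrt K)$. For smaller $K$ we have $\phi=o(1)$, and submultiplicativity gives $G_K(\varepsilon_\pm)\leq G_{\lceil\sqrt\ell\rceil}(\varepsilon_\pm)=o(1)$.

Since $T$ is bounded in probability, it suffices to prove that $\BF_k=\phi+o(1)$ uniformly over $k$ and over tables with $T\leq T_0$, for each fixed $T_0$. Call a quantity \emph{negligible} if it is $o(\E\,\cL(\nu))$ with this uniformity. Let $B$ be any event determined by $\widetilde P$. By independence, \eqref{eq:up}, \eqref{eq:den} and \eqref{eq:dom},
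\begin{equation}\label{eq:B}
\E[\cL(P);B]\leq C\Pr(B)\,\E\,\cL(\nu),\qquad \E[\cL(\nu);B]=\Pr(B)\,\E\,\cL(\nu).
\end{equation}
Consider the event
\[
B_0=\{\zeta(\widetilde P)\leq\varepsilon_-,\ \min\widetilde P\geq1/\log n\}.
\]
The smallest entry of a product of stochastic matrices is at least that of its last factor. So $\Pr(\min\widetilde P<1/\log n)=o(1)$ uniformly in $K$. By \eqref{eq:flat}, $\Pr(B_0)=\phi+o(1)$, and the event $\{\zeta(\widetilde P)\leq\varepsilon_+\}\setminus B_0$ has probability $o(1)$. Its contribution to $\E\,\cL(P)$ is negligible by \eqref{eq:B}.

If $\zeta(\widetilde P)>\varepsilon_+$, then \eqref{eq:dom} and \eqref{eq:up} give $\cL(P)\leq C\cL(q_Z)e^{-c(\log n)^4}$. This is negligible by \eqref{eq:den}. If $\Delta(\nu)>\sqrt{(\log n)/n}$, then both $\cL(P)$ and $\cL(\nu)$ are at most $C\cL(q_Z)n^{-c}e^{-cn\Delta(\nu)^2}$. By \eqref{eq:den}, this event contributes negligibly to both expectations.

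It remains to compare $\cL(P)$ and $\cL(\nu)$ on $B_0\cap\{\Delta(\nu)\leq\sqrt{(\log n)/n}\}$. There \eqref{eq:compare} gives $|P-\nu|\leq d/(\sqrt n\log n)$. For $Q$ on the segment from $\nu$ to $P$,
\[
\frac{u_{xz}}{Q(x,z)}=nq_X(x)+O(\sqrt{n\log n}).
\]
The rows of $P-\nu$ sum to zero, so the terms $nq_X(x)$ cancel in the derivative of $\log\cL$ along the segment. Hence $\log\cL(P)-\log\cL(\nu)=O((\log n)^{-1/2})$. The second formula in \eqref{eq:B} now yields $\BF_k=\Pr(B_0)+o(1)=\phi+o(1)$. \qed

\subsection{Proof of Theorem \ref{th:ldp}}\label{app:ldp}

The upper bound rests on a deterministic inequality. Its proof uses a backward martingale to divide the states into classes that exchange little mass. That idea goes back to the decomposition theory of nonhomogeneous chains of Blackwell \cite{Bla} and Sonin \cite{Son}. Here we must also count the small transition probabilities that such a division forces.

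\begin{lemma}\label{lem:key}
Let $2\leq j\leq d$ and $\varepsilon,\delta>0$. There is a constant $C$ with the following property. For every $K\geq1$ and all $d\times d$ stochastic matrices with $\dist(A_1\cdots A_K,\cN_{j-1})>\varepsilon$,
\[
\prod_{t=1}^K\prod_{y,y'}A_t(y,y')\leq C^KK^{-(j(d-1)-\delta)K}.
\]
\end{lemma}

\begin{proof}
We may assume that all entries are positive. Within this proof the matrices are fixed, and $\mathrm E$ refers to the Markov chain $Y_0,\ldots,Y_K$ with these transitions and with $Y_0$ uniform. Let $m_t(y)$ be the probability that $Y_t=y$, and let $\pi_t(y)\in\mathbb R^d$ be the law of $Y_0$ given $Y_t=y$. The Markov property gives $\mathrm E[\pi_{t-1}(Y_{t-1})\mid Y_t]=\pi_t(Y_t)$. With the Euclidean norm, it follows that
\begin{align*}
D_t&:=\sum_{y,y'}m_{t-1}(y)A_t(y,y')\|\pi_{t-1}(y)-\pi_t(y')\|^2\\
&\phantom{:}=\mathrm E\|\pi_{t-1}(Y_{t-1})\|^2-\mathrm E\|\pi_t(Y_t)\|^2 .
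\end{align*}
In particular $\sum_tD_t\leq1$.

\smallskip
\emph{Step 1: at each time there are $j$ distinguishable states.}
Choose $0<\rho\leq1/d$ with $d\sqrt{\rho^2+2d\rho}\leq\varepsilon$. We claim that for each $t$ there are $j$ states with $m_t(y)\geq\rho$ whose vectors $\pi_t(y)$ are at mutual distance at least $\rho$.

Suppose not, and take a maximal set $R$ of states with these two properties. It has between $1$ and $j-1$ elements. Define a map $f$ from the states to $R$ such that $\|\pi_t(y)-\pi_t(f(y))\|<\rho$ whenever $m_t(y)\geq\rho$. On the other states choose $f$ arbitrarily. Let $\bar\pi(y)=\mathrm E[\pi_t(Y_t)\mid f(Y_t)=f(y)]$. Conditional expectation minimises mean square error, so
\[
\mathrm E\|\pi_t(Y_t)-\bar\pi(Y_t)\|^2\leq\mathrm E\|\pi_t(Y_t)-\pi_t(f(Y_t))\|^2\leq\rho^2+2d\rho .
\]
Modify the chain at time $t$ by redrawing $Y_t$ from $m_t$ conditionally on $f(Y_t)$, and then continue as before. The resulting transition matrix $P'$ from $Y_0$ to $Y_K$ factors through $R$, so $P'\in\cN_{j-1}$. The joint law of $(Y_0,Y_t)$ has changed from $m_t(y)\pi_t(y)(x)$ to $m_t(y)\bar\pi(y)(x)$. Since $Y_0$ is uniform,
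\[
|A_1\cdots A_K-P'|\leq d\,\mathrm E\|\pi_t(Y_t)-\bar\pi(Y_t)\|\leq\varepsilon .
\]
This contradicts the hypothesis.

\smallskip
\emph{Step 2: a bound for a block of consecutive matrices.}
Fix an integer $W$ with $d^2/(2W)<\min(\delta,1)$, and put
\[
b=j(d-1)W-\frac{d^2}2>0,\qquad r=\frac{\rho}{d(W+1)},\qquad\mu=\frac{\rho}{2d}.
\]
Consider any $W$ consecutive matrices, and number the corresponding times $0,\ldots,W$ for convenience. Let $D$ be the sum of the $D_t$ over this block, and let $\eta=D/r^2$. Step 1 and the positivity of the entries imply $\eta>0$. We show that
\begin{equation}\label{eq:block}
\prod_{t=1}^W\prod_{y,y'}A_t(y,y')\leq(\eta/\mu)^{b}.
\end{equation}
This is trivial if $\eta\geq\mu$, so assume that $\eta<\mu$.

Form a graph on the $d(W+1)$ pairs $(t,y)$, joining two pairs when their vectors $\pi_t(y)$ are at distance less than $r$. Within a connected component all distances are less than $\rho$. So the $j$ states supplied by Step 1 at the start of the block lie in different components. Give these components the colours $1,\ldots,j$, and give colour $1$ to all remaining components.

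Vectors of different colours are at distance at least $r$. By the definition of $D_t$, the sum of $m_{t-1}(y)A_t(y,y')$ over all transitions in the block that change colour is at most $\eta$. Each colour therefore has mass at least $\rho-\eta\geq\rho/2$ at every time in the block. In particular it always contains a state of mass at least $\mu$.

For $\lambda\in(\eta,\mu]$, let $S_{t,i}(\lambda)$ be the set of states $y$ that have colour $i$ at time $t$ and satisfy $m_t(y)\geq\lambda$. Let $n_{t,i}(\lambda)$ be its size. For fixed $t$ and $\lambda$ these $j\geq2$ sets are nonempty and disjoint, so $1\leq n_{t,i}(\lambda)\leq d-1$. If $y\in S_{t-1,i}(\lambda)$ and $y'\notin S_{t,i}(\lambda)$, then
\begin{equation}\label{eq:level}
m_{t-1}(y)A_t(y,y')<\lambda\leq m_{t-1}(y).
\end{equation}
Indeed, either $y'$ has another colour and the left side is at most $\eta$, or $y'$ has colour $i$ and the left side is at most $m_t(y')<\lambda$. For given $t,y,y'$, the set of $\lambda$ satisfying \eqref{eq:level} has measure at most $-\log A_t(y,y')$ with respect to $d\lambda/\lambda$. Summing over $t,y,y'$ gives
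\begin{equation}\label{eq:coarea}
-\sum_{t=1}^W\sum_{y,y'}\log A_t(y,y')\geq\int_\eta^\mu\sum_{i=1}^j\sum_{t=1}^Wn_{t-1,i}(\lambda)\{d-n_{t,i}(\lambda)\}\,\frac{d\lambda}{\lambda}.
\end{equation}
For $1\leq p\leq d-1$ and any $p'$,
\[
p(d-p')=p(d-p)+p(p-p')\geq d-1+\tfrac12(p^2-p'^2).
\]
The last term telescopes in $t$. The double sum in the integral in \eqref{eq:coarea} is thus at least
\[
j(d-1)W-\tfrac12\sum_in_{W,i}(\lambda)^2\geq b .
\]
This proves \eqref{eq:block}.

\smallskip
\emph{Step 3: combining the blocks.}
We may assume that $K\geq W$, since smaller $K$ are covered by enlarging $C$. Take $N=\lfloor K/W\rfloor$ disjoint blocks, and bound the entries of the remaining matrices by one. The values of $D$ for the blocks sum to at most one, so their product is at most $N^{-N}$. By \eqref{eq:block} the product of all entries is at most
\[
(\mu r^2N)^{-bN}\leq C^KK^{-bK/W}.
\]
Since $b/W>j(d-1)-\delta$, the lemma follows.
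\end{proof}

We return to random matrices. For $0<s<a$, the Dirichlet integral $\E\prod_{y,y'}A_1(y,y')^{-s}$ is finite. By Markov's inequality, independence and Lemma \ref{lem:key},
\[
\Pr\{\dist(P,\cN_{j-1})>\varepsilon\}\leq C^KK^{-s(j(d-1)-\delta)K}.
\]
We may take $s$ as close to $a$, and $\delta$ as close to $0$, as we wish. Also $C^K=K^{o(K)}$. Hence, for all $\varepsilon>0$, $0<\delta<1$ and $2\leq j\leq d$,
\begin{equation}\label{eq:tail}
\Pr\{\dist(P,\cN_{j-1})>\varepsilon\}\leq C_{\varepsilon,\delta}\,K^{-(1-\delta)c_jK}\qquad(K\geq1).
\end{equation}
Let $j$ be the least nonnegative rank in a closed set $F$. If $j\geq2$, compactness shows that $F$ is at positive distance from $\cN_{j-1}$, and \eqref{eq:tail} gives the upper bound of the theorem. If $j=1$, that bound is trivial.

For the lower bound we prove that, for $0<\delta<1$ and uniformly in $Q\in\cN_j$ and $K\geq1$,
\begin{equation}\label{eq:mass}
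\Pr\{P\geq(1-\delta)^3Q\}\geq
\begin{cases}
\kappa_\delta,&j=1,\\
\kappa_\delta^K\,K^{-c_jK},&j\geq2,
\end{cases}
\end{equation}
where $\kappa_\delta>0$ and inequalities between matrices are entrywise.

For any probability vector $v$, a $\Dir(a)$ vector dominates $(1-\delta)v$ with probability bounded below independently of $v$. To see this, consider the vectors $(1-\delta)v+\delta w$, where $w$ is a probability vector with $\min w\geq1/(2d)$. They form a set of fixed volume on which the density is bounded below.

If $j=1$ or $K=1$, it is enough to require $A_K\geq(1-\delta)Q$. Otherwise write $Q=UV$ with inner dimension $j$, and impose three independent conditions:
\begin{itemize}
\item the first $j$ columns of $A_1$ dominate $(1-\delta)U$;
\item $A_t(i,i)\geq1-\delta/K$ for all $1<t<K$ and $i\leq j$;
\item the first $j$ rows of $A_K$ dominate $(1-\delta)V$.
\end{itemize}
Together they imply $P\geq(1-\delta)^3Q$. The variable $1-A_t(i,i)$ has the $\mathrm{Beta}(a(d-1),a)$ distribution. So each of the $j(K-2)$ independent requirements in the second condition has probability at least $c(\delta/K)^{a(d-1)}$. This proves \eqref{eq:mass}.

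For stochastic matrices, $P\geq(1-\delta)^3Q$ implies $|P-Q|\leq3\delta$. The lower bound for open sets follows. \qed

\subsection{Proofs of Theorem \ref{th:rank} and Corollary \ref{cor:threshold}}\label{app:rank}

Every table satisfies
\begin{equation}\label{eq:range}
-n\log d\leq\widehat L_1\leq\cdots\leq\widehat L_d\leq0 .
\end{equation}
As in the proof of \eqref{eq:mass}, the vector $\nu$ dominates $1-\delta$ times the maximiser of $\cL$ on $\cN_1$ with probability bounded below. Hence, uniformly over tables,
\begin{equation}\label{eq:null}
\log\E\,\cL(\nu)=\widehat L_1+o(n).
\end{equation}

Let $H=\max_j\{\widehat L_j-c_jK\log K\}$. Choose $j$ attaining $H$, and apply \eqref{eq:mass} to a maximiser of $\cL$ on $\cN_j$. If $j\geq2$, then $c_jK\log K\leq n\log d$ by \eqref{eq:range}, so that $K=o(n)$ uniformly. In both cases we obtain
\[
\log\E\,\cL(P)\geq H+3n\log(1-\delta)-o(n).
\]

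For the upper bound, fix $\varepsilon>0$ and let $j_\varepsilon(P)$ be the least $j$ with $\dist(P,\cN_j)\leq\varepsilon$. If $|P-UV|\leq\varepsilon$, then
\[
P\leq UV+d\varepsilon J=(1+d\varepsilon)\,U\,\frac{V+d\varepsilon J}{1+d\varepsilon},
\]
and the last factor is stochastic. Thus $j_\varepsilon(P)=j$ implies $\log\cL(P)\leq\widehat L_j+d\varepsilon n$. With \eqref{eq:tail} this gives, for $1\leq j\leq d$,
\begin{equation}\label{eq:piece}
\E[\cL(P);\,j_\varepsilon(P)=j]\leq C_{\varepsilon,\delta}\exp\{\widehat L_j+d\varepsilon n-(1-\delta)c_jK\log K\}.
\end{equation}
By \eqref{eq:range}, an index maximising the exponent has $(1-\delta)c_jK\log K\leq n\log d$. Summing over $j$, we find
\[
\log\E\,\cL(P)\leq H+d\varepsilon n+\frac{\delta}{1-\delta}\,n\log d+\log(dC_{\varepsilon,\delta}).
\]
Since $\varepsilon$ and $\delta$ are arbitrary, the two bounds and \eqref{eq:null} prove Theorem \ref{th:rank}.

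For the corollary, we work on the almost sure event that $\mathbf u/n\to q$. As $q$ is positive, the ratios $u_{xz}/(nq(x,z))$ tend to one. All the numbers $\log Q(x,z)$ are nonpositive, and it follows that $(\widehat L_j-\widehat L_1)/n\to I_j$. The same argument shows that $I_j$ is continuous at positive tables. Part (a) is now immediate from Theorem \ref{th:rank}.

For (c), divide \eqref{eq:piece} by $\E\,\cL(P)=e^{H+o(n)}$. For all sufficiently small $\varepsilon$ and $\delta$, each value of $j_\varepsilon(P)$ other than the unique maximiser has exponentially small posterior probability. This gives the assertion.

For (b), choose $\delta$ with $(1-\delta)t>\tau$. Then choose $\varepsilon$ so small that $d\varepsilon<at/8$ and
\[
I_j+d\varepsilon<(1-\delta)c_jt\qquad(2\leq j\leq d).
\]
By \eqref{eq:piece} and \eqref{eq:null}, the event $\{j_\varepsilon(P)\geq2\}$ contributes $o(\E\,\cL(\nu))$ to $\E\,\cL(P)$.

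Next, $\zeta(A_1)\leq1-\min A_1$ and $\Pr(\min A_1\leq y)\leq Cy^a$. Hence $\E\,\zeta(A_1)^s\leq Cs^{-a}$ for $s\geq1$. Take $s=\sqrt K$, and note that $n\leq K^2$ for large $n$. Markov's inequality and submultiplicativity give, for large $n$,
\[
\Pr\{\zeta(P)>n^{-2}\}\leq n^{2\sqrt K}(CK^{-a/2})^K\leq K^{-aK/4}\leq e^{-atn/4}.
\]
We have $\log\cL(P)\leq\widehat L_1+atn/8$ when $j_\varepsilon(P)=1$, and always $\log\cL(\nu)\leq\widehat L_1$. By \eqref{eq:null}, the event $\{\zeta(P)>n^{-2}\}$ therefore contributes $o(\E\,\cL(\nu))$ to both $\E\,\cL(P)$ and $\E\,\cL(\nu)$.

On the complementary event, $|P-\nu|\leq n^{-2}$. Suppose first that $\min\nu<n^{-1/2}$. Every column total of $\mathbf u$ is at least $cn$ for large $n$, so both $\cL(P)$ and $\cL(\nu)$ are at most $(2n^{-1/2})^{cn}$. This is $o(\E\,\cL(\nu))$ by \eqref{eq:range} and \eqref{eq:null}. If instead $\min\nu\geq n^{-1/2}$, then
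\[
\frac{\cL(P)}{\cL(\nu)}=\{1+O(n^{-3/2})\}^n=1+o(1)
\]
uniformly. Hence $\E\,\cL(P)/\E\,\cL(\nu)\to1$. \qed

\end{document}
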